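# SMOOTHING SPLINE CONDITIONAL DENSITY ESTIMATION: CONVERGENCE RATES UNDER LIGHT SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu (1995) obtained the symmetrized Kullback–Leibler rate $\lambda+n^{-1}\lambda^{-1/r}$ for penalized likelihood conditional density estimates. He assumed $n\lambda^{2/r}\to\infty$, moment bounds on eigenfunctions, and a condition on the location of the estimate itself. We determine what happens without these assumptions. Suppose that the kernel is bounded with eigenvalue exponent $r$, that the true log density is in the model space, and that the response domain is finite, or is a cube on which the model functions satisfy a Hölder condition. We prove the rate $\lambda+n^{-1}\lambda^{-1/r}+n^{-2}\lambda^{-1-1/r}\log^3n$, whenever it tends to zero, for both the exact and the computable estimate. Where the third term dominates, it cannot in general be reduced by any power of $n$. It is absent when the maximal leverage is $o(n/\log^2n)$. For tensor product splines of order $m$ and a covariate density bounded above and below, the suitably tuned exact estimate is minimax rate optimal at every mixed Hölder smoothness $0<s<m$.

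*Key words and phrases:* Conditional density, leverage, metric entropy, minimax rate, penalized likelihood, tensor product spline.

## 1. Introduction

Let $T_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $T=(X,Y)$ on a product domain $\mathcal X\times\mathcal Y$. Suppose that $Y$ given $X$ has density $f_{g_0}$, where $f_g(y|x)=e^{g(x,y)}/\int_{\mathcal Y}e^{g(x,\cdot)}$. Gu (1995) estimates $g_0$ by the minimizer $\hat g$ of

$$F(g)=-\frac1n\sum_{i=1}^n\Big\{g(T_i)-\log\int_{\mathcal Y}e^{g(X_i,\cdot)}\Big\}+\frac\lambda2J(g)\tag{1.1}$$

in a reproducing kernel Hilbert space $\mathcal H$, or by the minimizer $\hat g_n$ in a finite dimensional subspace built from the data. For $g_0\in\mathcal H$, his Theorems A.2 and A.3 bound the symmetrized Kullback–Leibler loss of both estimates by

$$O_p(\lambda+n^{-1}\lambda^{-1/r}),\tag{1.2}$$

where the eigenvalues of the penalty $J$ grow like $\nu^r$.

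These theorems require $n\lambda^{2/r}\to\infty$ and three technical assumptions. Assumptions A.4 and A.5 bound moments of eigenfunctions that are seldom known. Assumption A.3 places the estimates in a set on which all conditional variances are comparable with those under $g_0$, so it presupposes good behavior of the estimates.

This article replaces the three assumptions by boundedness of the kernel and a mild condition on the response domain, which hold for Gu's spline constructions. Theorem 3.2 gives the rate

$$O_p\big(\lambda+n^{-1}\lambda^{-1/r}+n^{-2}\lambda^{-1-1/r}\log^3n\big)\tag{1.3}$$

whenever it tends to zero. Theorem 4.2 shows that the exponent of the new term is exact in the worst case. For $\lambda=n^{-\beta}$, consistency is guaranteed when $0<\beta<2r/(r+1)$. It can fail for each $\beta$ strictly between $2r/(r+1)$ and $r$, although the expression in (1.2) then tends to zero. The failure occurs at covariate values missing from the sample.

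The new term disappears if $\kappa_\lambda\log^2n/n\to0$, where $\kappa_\lambda$ is the maximal leverage defined in (2.1). For tensor product splines with a covariate density bounded above and below, this covers, up to logarithms, every $\lambda$ for which the variance term tends to zero. The underlying finite sample bound does not need $g_0\in\mathcal H$, and it yields minimax rates for arbitrarily low Hölder smoothness. A smaller extension of the range of $\lambda$ holds with no condition on the response domain.

Assumptions like A.3 are also used by Gu and Qiu (1993) and Gu (2013, Chapter 9). A standard way to avoid them is to confine the estimate to a supremum norm neighborhood of the truth. This needs the product of the leverage and the squared error to stay bounded, and hence $n\gtrsim\kappa_\lambda d_\lambda$, with $d_\lambda$ the effective dimension. See Barron and Sheu (1991) for exponential series, and Huang and Su (2021), who need smoothness above $1/2$, for penalized splines. Marteau-Ferey, Ostrovskii, Bach and Rudi (2019) cover (1.1) with a norm penalty. They assume that the risk has a minimizer in $\mathcal H$, and state their general bound for $n\gtrsim d_\lambda/\lambda$, with refinements in terms of leverage. Our sample size condition replaces the factor $d_\lambda$ by $\log^2n$.

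In regression, Kalogridis (2026) uses the same leverage to study M-estimates, for smoothness above an embedding threshold. Least squares is better understood: see Lin (2000) for tensor product rates, Zhang, Li, Lu and Lin (2023) for low smoothness, and Mourtada and Rosasco (2022) for an inflation factor of order $1+1/(n\lambda)$ like that in (1.3).

Several of our tools are borrowed. The two-stage covering in Lemma A.4 follows the method of Bourgain, Lindenstrauss and Milman (1989), which Jambulapati, Lee, Liu and Sidford (2023) extended to nonhomogeneous scalar losses. Pairing an $L^1$ bound with pointwise control of projected noise appears in Cohen and Peng (2015). Lemma A.5 is in the spirit of Srebro, Sridharan and Tewari (2010). The additional difficulty here is that the loss at one covariate value depends exponentially on a whole function of $y$, which need not stay bounded as $n$ grows.

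Section 2 sets up the problem and proves the finite sample bound. Section 3 derives the convergence rates. Section 4 treats rough densities and the lower bound, and Section 5 notes the limits of the results. The uniform estimates are proved in the Appendix.

## 2. Penalized Likelihood Estimation

The following conditions are in force throughout. The reference measure on $\mathcal Y$ is a probability, and $g_0$ is bounded and measurable. The space $\mathcal H$ is separable, consists of measurable functions, and has a bounded kernel. It decomposes as $J_\perp\oplus\mathcal H_J$, where $J_\perp$ is the finite dimensional null space of $J$, and $\mathcal H_J$ has square norm $J$ and kernel $R_J$.

Write $\mu_g(h|x)=\int_{\mathcal Y}hf_g$, $\tilde h=h-\mu_{g_0}(h|x)$ and $V(h)=E\tilde h(T)^2$. For identifiability, $V$ is assumed positive definite on $J_\perp$. Then $\|h\|_\lambda^2=V(h)+\lambda J(h)$ defines an equivalent Hilbert norm on $\mathcal H$. With $\{e_j\}$ an orthonormal basis for this norm, put

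$$d_\lambda=\sum_jV(e_j),\qquad \kappa_\lambda=\sup_{h\ne0}\frac{\|h\|_\infty^2}{\|h\|_\lambda^2}=\sup_t\sum_je_j(t)^2.\tag{2.1}$$

Clearly $d_\lambda\le\kappa_\lambda$, and $\kappa_\lambda\le\kappa_1/\lambda$ for $\lambda\le1$. In terms of the eigenvalues $\rho_\nu$ of $J$ relative to $V$, one has $d_\lambda=\sum_\nu(1+\lambda\rho_\nu)^{-1}$.

For $u=g-g_0$, the Kullback–Leibler loss at $x$ and its symmetrized version are

$$\mathrm{KL}(g|x)=\log\mu_{g_0}(e^{\tilde u}|x),\qquad S(g|x)=\mu_g(\tilde u|x)=\mathrm{KL}(g|x)+\mu_g(\ell_g|x),\tag{2.2}$$

where $\ell_g=\log(f_g/f_{g_0})=\tilde u-\mathrm{KL}(g|x)$. Averages over the law of $X$ are denoted by $\mathrm{KL}(g)$ and $S(g)$. Averages over $X_1,\dots,X_n$ are denoted by $\mathrm{KL}_n(g)$ and $S_n(g)$. Thus $S(g)$ is Gu's $\mathrm{SKL}(g,g_0)$.

Both $\ell_g$ and $S(g|x)$ are at most $\operatorname{osc}(g-g_0)$, where $\operatorname{osc}(h)=\sup_{x,y,y'}\{h(x,y)-h(x,y')\}$. With $\xi(h)=n^{-1}\sum_i\tilde h(T_i)$, the average log likelihood ratio is

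$$L_n(g)=n^{-1}\sum_i\ell_g(T_i)=\xi(g-g_0)-\mathrm{KL}_n(g),$$

and $F=-L_n+\lambda J/2$ up to an additive constant.

We localize in the closed convex set

$$\mathcal C=\mathcal C(\lambda,\delta)=\{g\in\mathcal H:\mathrm{KL}(g)+\lambda J(g)\le\delta^2\}.\tag{2.3}$$

Let $B$ be the supremum of $\ell_g(x,y)$ over $g\in\mathcal C$, $x$ and $y$, and let $p=\max(B,\log n)$. For $b\ge0$, the approximation error of a subspace $\mathcal G\subseteq\mathcal H$ is

$$a_b(\mathcal G)=\inf\{V(g-g_0)+\lambda J(g):g\in\mathcal G,\ \operatorname{osc}(g-g_0)\le b\}.$$

The oscillation bound concerns only the approximating function. The estimate is unconstrained.

**Theorem 2.1.** *For each $b\ge0$ there are positive constants $c_b,C_b$, depending only on $b$, with the following property. Let $n\ge8$, $\lambda>0$ and $0<\delta\le1$. Outside an event of probability at most*

$$C_b\Big\{\frac{1+d_\lambda}{n\delta^2}+\frac{\kappa_\lambda p^2}{n}\Big\},$$

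*$F$ has a unique minimizer $\hat g_{\mathcal G}$ in every closed subspace $\mathcal G$ with $a_b(\mathcal G)<c_b\delta^2$, and*

$$S(\hat g_{\mathcal G})+\lambda J(\hat g_{\mathcal G})\le\delta^2,\qquad V(\hat g_{\mathcal G}-g_0)\le C_b(1+\kappa_\lambda\delta^2)\delta^2.$$

*The event does not depend on $\mathcal G$, so $\mathcal G$ may be chosen from the data.*

**Proof.** Let $c=c_b\le e^{-b}$ be a small constant, fixed below. Call $g^\dagger$ admissible if $u^\dagger=g^\dagger-g_0$ satisfies $\operatorname{osc}(u^\dagger)\le b$ and $V(u^\dagger)+\lambda J(g^\dagger)<c\delta^2$.

Let $v_\theta$ be the variance of $u^\dagger$ under $f_{g_0+\theta u^\dagger}(\cdot|x)$. For $\theta\ge0$ it lies between $e^{-\theta b}v_0$ and $e^{\theta b}v_0$. Also,

$$S(g^\dagger|x)=\int_0^1v_\theta\,d\theta,\qquad \log\mu_{g_0}(e^{2\tilde u^\dagger}|x)=\int_0^2(2-\theta)v_\theta\,d\theta\le2e^{3b}S(g^\dagger|x).$$

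Hence $S(g^\dagger)\le e^bV(u^\dagger)$, and every admissible function belongs to $\mathcal C$.

We may assume that an admissible function exists and that $\kappa_\lambda p^2\le n$, since otherwise there is nothing to prove. By Lemmas A.2 and A.5 and Markov's inequality, outside an event of the stated probability, all $g,g'\in\mathcal C$ satisfy

$$|\xi(g-g')|\le c\delta^2,\quad S(g)\le C_1S_n(g)+c\delta^2,\quad S_n(g)\le C_1S(g)+c\delta^2,\tag{2.4}$$

where $C_1\ge1$ is universal. Work on the event (2.4) and take an admissible $g^\dagger\in\mathcal G$. Then

$$S_n(g^\dagger)\le(C_1e^b+1)c\delta^2.\tag{2.5}$$

By Lemma A.1, $\mathcal C$ is bounded, so the continuous convex function $F$ has a minimizer in $\mathcal C\cap\mathcal G$. At any such minimizer $g$, the derivative towards $g^\dagger$ is nonnegative. This says that

$$S_n(g)-\frac1n\sum_i\mu_g(\tilde u^\dagger|X_i)+\lambda J(g,g-g^\dagger)\le\xi(g-g^\dagger).$$

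The variational formula for relative entropy gives

$$\mu_g(\tilde u^\dagger|x)\le\tfrac12\mu_g(\ell_g|x)+\tfrac12\log\mu_{g_0}(e^{2\tilde u^\dagger}|x)\le\tfrac12S(g|x)+e^{3b}S(g^\dagger|x).$$

Since $2J(g,g-g^\dagger)\ge J(g)-J(g^\dagger)$, we obtain

$$S_n(g)+\lambda J(g)\le2\xi(g-g^\dagger)+2e^{3b}S_n(g^\dagger)+\lambda J(g^\dagger).$$

By (2.4) and (2.5), if $c$ is small enough in terms of $b$,

$$S(g)+\lambda J(g)\le\delta^2/4.\tag{2.6}$$

Thus $g$ is interior to $\mathcal C$, and by convexity it minimizes $F$ in $\mathcal G$.

Suppose that there were a second minimizer in $\mathcal G$. On the line through the two, $F$ is real analytic and constant on a segment, hence constant. The line leaves $\mathcal C$, so it contains a minimizer with $\mathrm{KL}+\lambda J=\delta^2$, contrary to (2.6). Finally, the bound on $V$ follows from (A.1) applied to $g-g^\dagger$. ∎

To apply the theorem one needs a bound on $B$. If an admissible $g^\dagger$ exists, (A.1) gives, on any domain,

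$$B\le\sup_{g\in\mathcal C}\operatorname{osc}(g-g_0)\le b+2+288\kappa_\lambda\delta^2.\tag{2.7}$$

A much better bound is usually available.

**Assumption 2.1.** There is a constant $A$ such that $\sup_{x,y}f_g(y|x)\le A(1+\|g\|_{\mathcal H})^A$ for all $g\in\mathcal H$.

For $\lambda,\delta\le1$, an admissible $g^\dagger$ has $\|g^\dagger\|_\lambda^2\le(b+\operatorname{osc}g_0)^2+1$. By (A.1), every $g\in\mathcal C$ then has $\|g\|_\lambda^2\le C/\lambda$, and so $\|g\|_{\mathcal H}\le C/\lambda$. Since $f_{g_0}$ is bounded below, Assumption 2.1 gives

$$B\le C\log(2/\lambda),\tag{2.8}$$

with $C$ independent of $\lambda$ and $\delta$.

**Example 2.1.** *Finite and Euclidean responses.* Assumption 2.1 is immediate for finite $\mathcal Y$ with the uniform measure. It also holds for $\mathcal Y=[0,1]^l$ with Lebesgue measure if, for some $\alpha>0$,

$$|g(x,y)-g(x,y')|\le C\|g\|_{\mathcal H}|y-y'|^\alpha.\tag{2.9}$$

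Indeed, $g(x,\cdot)\ge g(x,y)-1$ then holds on a set of measure at least $c(1+\|g\|_{\mathcal H})^{-l/\alpha}$. In both cases $\mathcal X$ is arbitrary.

**Example 2.2.** *Tensor product splines.* Let $\mathcal X=[0,1]^{k-1}$, $k\ge2$, and $\mathcal Y=[0,1]$. Let $X$ have a density bounded away from zero and infinity. Let $W$ be the $k$-fold tensor product of the Sobolev space $W_2^m[0,1]$, with integer $m\ge1$. Take $\mathcal H=\{g\in W:A_yg=0\}$, where $A_y$ integrates over $y$ or evaluates at $y=0$. Let $J$, supplemented by a square norm on its null space, be equivalent to $\|\cdot\|_W^2$. Gu's linear and cubic splines on the square, with fixed weights, are the cases $k=2$, $m=1,2$. Condition (2.9) holds with $\alpha=1/2$.

Take the tensor product $\{\psi_{jl}\}$ of a sufficiently regular orthonormal wavelet basis on the interval (Cohen, Daubechies and Vial (1993)). Here $j\in\{0,1,\dots\}^k$, $|j|=j_1+\dots+j_k$, and index zero refers to scaling functions. Level $j$ has of order $2^{|j|}$ elements, with bounded overlap and supremum norm at most $C2^{|j|/2}$. Moreover,

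$$\Big\|\sum c_{jl}\psi_{jl}\Big\|_W^2\asymp\sum2^{2m|j|}c_{jl}^2.$$

For $h\in\mathcal H$ put $\bar h=h-\int h\,dy$. Then $h=\bar h-A_y\bar h$, so $\|h\|_\infty\le2\|\bar h\|_\infty$. Also $\|\bar h\|_{L^2}^2\le CV(h)$ and $\|\bar h\|_W^2\le C(V+J)(h)$. For $\lambda\le1$, the Cauchy–Schwarz inequality now gives

$$d_\lambda\le\kappa_\lambda\le C\sum_j\frac{2^{|j|}}{1+\lambda2^{2m|j|}}\le C\lambda^{-1/(2m)}\log^{k-1}(2/\lambda).\tag{2.10}$$

In this example the constants in (2.8) and (2.10) depend on $g_0$ only through a bound on $\|g_0\|_\infty$.

## 3. Convergence of Estimates

For $2\le q\le n$ let $\mathcal H_q=J_\perp\oplus\operatorname{span}\{R_J(T_i,\cdot):i\le q\}$. Let $\hat g_q$ minimize (1.1), formed from all $n$ observations, in $\mathcal H_q$. The case $q=n$ is Gu's computable estimate. The following approximation argument is standard; compare Gu and Qiu (1993) and Rudi, Camoriano and Rosasco (2015).

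**Lemma 3.1.** *Let $\lambda_0>0$. With probability at least $1-C(\kappa_{\lambda_0}\log q/q)^{1/2}$, the projection $g^\dagger$ of every $g\in\mathcal H$ onto $\mathcal H_q$ satisfies*

$$J(g^\dagger)\le J(g),\qquad V(g-g^\dagger)\le\lambda_0J(g),\qquad\|g-g^\dagger\|_\infty^2\le2\kappa_{\lambda_0}\lambda_0J(g).$$

**Proof.** The residual $h=g-g^\dagger$ vanishes at $T_1,\dots,T_q$, and $J(g)=J(g^\dagger)+J(h)$.

We use Theorem 3.1 of Rudelson and Vershynin (2007). For independent copies $z_i$ of a random vector with $\|z\|^2\le\kappa$ and $\|Ez\otimes z\|\le1$, it states that

$$E\Big\|q^{-1}\sum_{i\le q}z_i\otimes z_i-Ez\otimes z\Big\|\le C(\kappa\log q/q)^{1/2}$$

whenever the right side is below one. The constant does not depend on the dimension, so finite dimensional projections extend the bound to separable Hilbert spaces.

Apply it to the representer of evaluation at $T$ for the square norm $Eh(T)^2+\lambda_0J(h)$, which dominates $\|h\|_{\lambda_0}^2$. When the deviation is at most $1/2$, every residual satisfies $Eh(T)^2\le\{Eh(T)^2+\lambda_0J(h)\}/2$. Hence $V(h)\le\lambda_0J(h)$. The last assertion follows from (2.1). ∎

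In the rest of this section the model is fixed and $n\to\infty$.

**Assumption 3.1.** $g_0\in\mathcal H$, and $d_\lambda=O(\lambda^{-1/r})$ as $\lambda\to0$ for some $r>1$.

The bound on $d_\lambda$ follows from Gu's eigenvalue assumptions A.1 and A.2. We first give ranges in which the rate (1.2) holds.

**Theorem 3.1.** *Under Assumption 3.1, let $\lambda\to0$ and $n\lambda^{1/r}\to\infty$. Suppose that either*

(i) *Assumption 2.1 holds and $\kappa_\lambda\log^2n/n\to0$, or*

(ii) *$\kappa_\lambda=O(\lambda^{-a})$ for some $a\in[1/r,1]$, and $n\lambda^{a+2/(3r)}\to\infty$.*

*Then $\hat g$ exists and is unique with probability tending to one, and*

$$S(\hat g)+\lambda J(\hat g-g_0)=O_p(\lambda+n^{-1}\lambda^{-1/r}).$$

*The same holds for $\hat g_q$ if $\kappa_\lambda\log q/q\to0$, and in particular for $\hat g_n$. If also $\kappa_\lambda\lambda^{-1/r}=O(n)$, then $V(\hat g-g_0)$ and $V(\hat g_q-g_0)$ have the same order bound.*

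**Proof.** Apply Lemma 3.1 to $g_0$ with $\lambda_0=\lambda$, and put $b=\{8\kappa_1J(g_0)\}^{1/2}$. With probability tending to one, $a_b(\mathcal H)$ and $a_b(\mathcal H_q)$ are at most $2\lambda J(g_0)$. Use Theorem 2.1 with $\delta^2=K(\lambda+n^{-1}\lambda^{-1/r})$, where $K$ is large and fixed. The exceptional probability is at most $C/K+C\kappa_\lambda p^2/n$.

Under (i), $p=O(\log n)$ by (2.8). Under (ii), (2.7) gives

$$\kappa_\lambda p^2/n=O\big(n^{-1}\lambda^{-a}\log^2n+n^{-3}\lambda^{-3a-2/r}\big).$$

In both cases $\kappa_\lambda p^2/n\to0$. Under the last condition of the theorem, $\kappa_\lambda\delta^2=O(1)$, which gives the bound on $V$. ∎

Part (ii) applies on arbitrary domains. One may always take $a=1$, and one may take $a=1/r$ if $\mathcal H$ has a uniformly bounded eigenbasis normalized by $V$. In the latter case Gu's exponent $2/r$ becomes $5/(3r)$.

In Example 2.2, Assumption 3.1 holds for $g_0\in\mathcal H$ with any $1<r<2m$, which are the exponents Gu uses. By (2.10), condition (i) then follows from $n\lambda^{1/r}\to\infty$ alone.

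The next theorem makes no assumption on the leverage.

**Theorem 3.2.** *Under Assumptions 2.1 and 3.1, suppose that*

$$\varepsilon_n=\lambda+n^{-1}\lambda^{-1/r}+n^{-2}\lambda^{-1-1/r}\log^3n\to0.$$

*Then $\hat g$ and $\hat g_n$ exist and are unique with probability tending to one, and $S(\hat g)+S(\hat g_n)=O_p(\varepsilon_n)$.*

**Proof.** The idea is to bound $J$ at the estimate by a likelihood ratio argument, and then to localize with a larger smoothing parameter. Note that $\lambda\ge n^{-2}$ eventually.

Fix a large $K$, put $\lambda'=K\log^2n/n$, and take $b$ as in the preceding proof. For any smoothing parameter in $[\lambda',1]$, the term $\kappa p^2/n$ in Theorem 2.1 is at most $C/K$, by (2.8). For those $n$ with $\lambda\ge\lambda'$, the preceding proof therefore bounds each loss by $K\varepsilon_n$, outside probability $C/K+o(1)$.

Now let $\lambda<\lambda'$, and put

$$\eta=n^{-1}\lambda^{-1/r}\log n,\qquad \delta^2=64K(\lambda'/\lambda)\eta\le64K^2\varepsilon_n.$$

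Both $\lambda'$ and $(1+d_{\lambda'})/n$ are $o(\eta)$, and $\eta\le\delta^2\to0$. Let $\mathcal G$ be $\mathcal H$ or $\mathcal H_n$, and let $g^\dagger$ be the projection of $g_0$ onto $\mathcal G$. By Lemma 3.1 with $\lambda_0=\lambda'$, with probability tending to one $g^\dagger$ is admissible for both $(\lambda',\sqrt\eta)$ and $(\lambda',\delta)$.

Outside probability $C/K+o(1)$, (2.4) holds for both of these pairs, and Lemma A.6 gives

$$L_n(g)\le\lambda J(g)/4+K\eta\qquad\text{for all }g\in\mathcal C(\lambda',\delta).\tag{3.1}$$

That lemma applies because $\kappa_\lambda\le\kappa_1n^2$, and because $\|g\|_\lambda^2\le\|g\|_{\lambda'}^2\le C/\lambda'$ on this set. From (2.4) and (2.5) for the first pair, and the smallness of $c$,

$$-L_n(g^\dagger)\le S_n(g^\dagger)+|\xi(g^\dagger-g_0)|\le\eta.$$

Let $g$ minimize $F$, with its original parameter $\lambda$, in $\mathcal C(\lambda',\delta)\cap\mathcal G$. Since $F(g)\le F(g^\dagger)$, (3.1) yields

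$$\lambda J(g)/4\le K\eta+\eta+\lambda J(g_0)/2\le3K\eta.$$

Therefore $\lambda'J(g)\le\delta^2/4$. The derivation of (2.6) applies to the second pair, because $\lambda J(g^\dagger)\le\lambda'J(g^\dagger)<c\delta^2$. It gives $S(g)\le\delta^2/4$.

Every such $g$ thus has $\mathrm{KL}(g)+\lambda'J(g)\le\delta^2/2$. As in Theorem 2.1, it is the unique minimizer in $\mathcal G$. Since $K$ is arbitrarily large, the result follows. ∎

## 4. Applications

### 4.1. Tensor product splines: Rough densities

In the setting of Example 2.2, let $\mathcal B^s$ consist of the functions $\sum c_{jl}\psi_{jl}$ with $|c_{jl}|\le D2^{-(s+1/2)|j|}$, for a fixed $D>0$. This is the wavelet form of a ball of mixed Hölder–Zygmund smoothness $s$. For $s>0$ its members are uniformly bounded.

**Theorem 4.1.** *In Example 2.2, let $0<s<m$ and $\lambda\asymp n^{-2m/(2s+1)}$. Uniformly over $g_0\in\mathcal B^s$,*

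$$S(\hat g)=O_p\big(n^{-2s/(2s+1)}\log^{k-1}n\big).$$

*No estimator has a smaller order uniformly over $\mathcal B^s$. If $s>1/(4m)$, the upper bound also holds for $\hat g_n$.*

**Proof.** Choose $L$ with $2^L\asymp n^{1/(2s+1)}$. Let $g_L$ be the part of $g_0$ with $|j|\le L$, and put $g^*=g_L-A_yg_L\in\mathcal H$. Summing over levels gives

$$\operatorname{osc}(g^*-g_0)\le CL^{k-1}2^{-sL},\quad V(g^*-g_0)\le CL^{k-1}2^{-2sL},\quad J(g^*)\le CL^{k-1}2^{2(m-s)L}.$$

So $a_1(\mathcal H)$ is at most of the asserted order, and by (2.10) so is $d_\lambda/n$. By (2.8) and (2.10), $\kappa_\lambda p^2/n\to0$. Theorem 2.1 gives the upper bound for $\hat g$.

For $\hat g_n$, apply Lemma 3.1 to $g^*$ with $\lambda_0=(n^{-1}\log^{k+1}n)^{2m}$, which is eventually below $\lambda$. Then $\kappa_{\lambda_0}\log n/n\to0$. Apart from logarithms, $\kappa_{\lambda_0}\lambda_0J(g^*)$ is at most $n^{1-2m+2(m-s)/(2s+1)}$, and this exponent is negative when $s>1/(4m)$. So $a_1(\mathcal H_n)$ is also at most of the asserted order, with probability tending to one.

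For the lower bound, take the $N\asymp L^{k-1}2^L$ wavelets with $|j|=L$ and $j_k\ge1$. They integrate to zero in $y$. Number them $\psi_1,\dots,\psi_N$, and put $g_\omega=c_0n^{-1/2}\sum_\nu\omega_\nu\psi_\nu$ for $\omega\in\{0,1\}^N$. For small $c_0$ these functions lie in $\mathcal B^s$.

Since they are uniformly bounded, the squared Hellinger distance and the Kullback–Leibler divergence between two of the resulting laws of $T$ are both of order $c_0^2n^{-1}\sum_\nu|\omega_\nu-\omega'_\nu|$. The Varshamov–Gilbert bound gives at least $2^{N/8}$ vectors at mutual Hamming distance at least $N/8$. For small $c_0$, Fano's inequality then forces a worst case squared Hellinger loss of at least $cN/n$, with probability bounded away from zero (Tsybakov (2009), Chapter 2). The symmetrized Kullback–Leibler loss is at least as large. ∎

For $s\le1/2$, the smoothing parameter in this theorem violates $n\lambda^{2/r}\to\infty$, with $r\le2m$. The wider range of $\lambda$ is what makes these optimal rates accessible.

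### 4.2. Unobserved covariates: Necessity of the third term

**Theorem 4.2.** *Let $1<\beta<r$ and $\epsilon>0$. Put $\lambda=n^{-\beta}$ and $R_n=n^{-2}\lambda^{-1-1/r}$. There is a model, not depending on $n$, with $\mathcal Y=[0,1]$, $g_0=0$, a bounded kernel, $\rho_\nu\asymp\nu^r$ and property (2.9), in which $\hat g_n=\hat g$ almost surely and*

$$P\big\{S(\hat g)\ge n^{-\epsilon}\min(R_n,R_n^{1/2})\big\}\to1.$$

For $\beta<2r/(r+1)$ this matches Theorem 3.2 up to an arbitrarily small power of $n$. For $\beta>2r/(r+1)$ and small $\epsilon$, the loss tends to infinity.

In the construction, noise in a shared coefficient raises a narrow peak at many covariate values. Other coefficients cheaply cancel the peak at the observed values, and leave it in place at the others.

**Proof.** *The model.* Put $t=r/\beta$ and choose

$$1<t_0<t,\qquad0<\gamma<\min(r-t,t-1),\qquad0<\alpha<(r-t-\gamma)/2.$$

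Let $D_\nu=\lceil\nu^\gamma\rceil$ and $\mathcal X=\{(\nu,j):\nu\ge1,\ 0\le j\le D_\nu\}$. Give $(\nu,0)$ probability $c_0\nu^{-t_0}$, and give $(\nu,j)$ probability $c_0\nu^{-t}$ for $j\ge1$. These weights are summable, and the normalizing constant satisfies $c_0<1/2$.

Put $A=2r^2$, $w_\nu=\nu^{-A}/4$ and $\sigma_\nu=\nu^{(t_0-r)/2}$. Let $u_\nu(y)$ equal $\nu^{-\alpha}$ on $[0,w_\nu]$, vanish on $[2w_\nu,1]$, and be linear in between. The space $\mathcal H$ consists of the functions

$$g((\nu,0),y)=\sigma_\nu\theta_\nu(2y-1),\qquad g((\nu,j),y)=(D_\nu^{-1/2}\theta_\nu+\eta_{\nu j})\Big(u_\nu(y)-\int u_\nu\Big),\quad j\ge1,$$

with square norm $J(g)=\sum\theta_\nu^2+\sum\eta_{\nu j}^2<\infty$. The kernel is bounded, and (2.9) holds with exponent $\alpha/A$.

At each $x$, the functions $g(x,\cdot)$ are multiples of one function that is nonzero almost everywhere. Almost surely, then, the likelihood depends on $g$ only through the values $g(T_i)$. Projection onto $\mathcal H_n$ preserves these values and does not increase $J$, so $\hat g_n=\hat g$.

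The points $(\nu,0)$ contribute $(c_0/3)\sum\nu^{-r}\theta_\nu^2$ to $V(g)$. The other points contribute a nonnegative form bounded by $\sum_\nu\nu^{-A}(\theta_\nu^2+\sum_j\eta_{\nu j}^2)$. The first $M$ blocks have dimension $O(M^{1+\gamma})$, so the $i$th eigenvalue of this second form is $O(i^{-A/(1+\gamma)})=O(i^{-r})$. Weyl's inequalities give $\rho_i\asymp i^r$.

*The sample.* Put $N=\lambda^{-1/r}$, so that $n=N^t$, and consider the blocks $N\le\nu\le2N$. Let $m_{\nu j}$ count the observations at $(\nu,j)$. By Chernoff's inequality, a union bound, and $nN^{-A}\to0$, the following hold in all these blocks with probability tending to one:

- $m_{\nu0}$ is within a factor two of $c_0n\nu^{-t_0}$, so that $m_{\nu0}\sigma_\nu^2\asymp n\lambda$;
- at least $D_\nu/4$ of the points $(\nu,j)$, $j\ge1$, are unobserved;
- no observation at a point $(\nu,j)$, $j\ge1$, has $Y_i\le2w_\nu$.

Let $U_\nu$ be the sum of $2Y_i-1$ over the observations at $(\nu,0)$. Given covariates satisfying the first property, the events $\{U_\nu\ge\sqrt{m_{\nu0}}\}$ are independent. Their probabilities are bounded below, by the central limit theorem. So with probability tending to one they occur in at least $cN$ blocks, which we call good.

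*The estimate.* The score $F$ is a sum over blocks. Fix a good block and drop the index $\nu$. Put $G_0(z)=\log\int e^{z(2y-1)}dy$, $G(z)=\log\int e^{zu(y)}dy$ and $z_j=D^{-1/2}\theta+\eta_j$. The coefficients of $\hat g$ satisfy

$$m_jG'(z_j)=-n\lambda\eta_j,\qquad \sigma U=m_0\sigma G_0'(\sigma\theta)+D^{-1/2}\sum_{j\ge1}m_jG'(z_j)+n\lambda\theta.$$

If $z_j\ge0$, then $-\eta_j\le D^{-1/2}\theta$. If $z_j<0$, then $G'(z_j)\le G'(0)\le2w$. In both cases $m_jG'(z_j)\le n\lambda D^{-1/2}\theta_++2m_jw$. Since $G_0'(z)\le z_+$, it follows that

$$c\sqrt{n\lambda}\le\sigma U\le(m_0\sigma^2+2n\lambda)\theta_++2nw.$$

As $nw=o(\sqrt{n\lambda})$, we get $\theta\ge c(n\lambda)^{-1/2}=cN^{(r-t)/2}$.

At an unobserved point $(\nu,j)$ we have $\eta_j=0$, and hence, for large $n$,

$$\mathrm{KL}(\hat g|(\nu,j))\ge z_j\nu^{-\alpha}(1-2w)+\log w\ge cN^{(r-t-\gamma)/2-\alpha}.$$

The good blocks contain at least $cN^{1+\gamma}$ such points, each of probability at least $cN^{-t}$. Thus

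$$S(\hat g)\ge cN^{1-t+(r-t+\gamma)/2-\alpha}.$$

Since $R_n=N^{1+r-2t}$, it suffices to take $\gamma$ close to $\min(r-t,t-1)$ and $\alpha$ small. ∎

## 5. Discussion

In conditional density estimation the likelihood equation controls the loss only at the observed covariates. The leverage determines whether this control extends to new covariates at constant cost. Theorems 3.2 and 4.2 identify the worst case exponent of the cost when no leverage condition is imposed.

Our assumptions are not implied by Gu's A.3–A.5. They differ in that they can be checked from the model, and in Example 2.2 they give his rates in both $S$ and $V+\lambda J$ throughout his range of $\lambda$. Theorem 4.2 does not contradict his results, because its model is not required to satisfy A.3–A.5.

Several questions remain. When $\kappa_\lambda\delta^2$ is unbounded, our bound for $V$ is weaker than that for $S$. We do not claim that the logarithmic factors, the exponent in Theorem 3.1(ii), or the restriction $s>1/(4m)$ for $\hat g_n$ are best possible. Faster bias under extra smoothness and the automatic selection of $\lambda$ are not treated.

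## Appendix: Uniform Bounds

Write $\kappa=\kappa_\lambda$ and $\chi(z)=\min(z^2,|z|)$. Define the seminorms

$$|h|_{p,x}=\mu_{g_0}(|\tilde h|^p|x)^{1/p},\qquad|h|_p=(E|\tilde h(T)|^p)^{1/p}.$$

Note that $\|\tilde h\|_\infty\le2\sqrt\kappa\|h\|_\lambda$. Throughout, $n\ge8$, so $p\ge2$, and $C$ denotes universal constants. Lemmas A.2–A.5 also assume that $\delta\le1$, that $\kappa p^2\le n$, and that $\mathcal C$ contains some $g^*$ with $\operatorname{osc}(g^*-g_0)\le b$.

The first lemma describes the shape of $\mathcal C$ and takes the place of variance comparability.

**Lemma A.1.** *If $g,g'\in\mathcal C$ and $h=g-g'$, then*

$$\|\tilde h\|_\infty\le\max(1,144\kappa\delta^2),\qquad\|h\|_\lambda^2\le36\delta^2\max(1,144\kappa\delta^2).\tag{A.1}$$

*If also $\kappa\le n$, then for every $w\in\mathcal H$,*

$$|\langle w,h\rangle_\lambda|\le C(\delta\|w\|_\lambda+\delta^2|w|_p).\tag{A.2}$$

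**Proof.** Fix $x$, write $\mu=\mu_{g_0}(\cdot|x)$, and put $u=g-g_0$. Let $z$ be $\tilde u$ clipped to $[-1,1]$, and let $a=(z-\mu z)/2$. Then $1+a$ is a probability density relative to $\mu$. The variational formula for relative entropy gives

$$\mathrm{KL}(g|x)\ge\mu(a\tilde u)-\mu\{(1+a)\log(1+a)\}\ge\mu(a\tilde u)-\mu(a^2)\ge\tfrac14\mu\chi(\tilde u),$$

because $z\tilde u=\chi(\tilde u)\ge z^2$. Since $\chi(z+z')\le4\chi(z)+4\chi(z')$, we obtain $E\chi(\tilde h)\le32\delta^2$. Also $\lambda J(h)\le4\delta^2$.

With $H=\|\tilde h\|_\infty$, it follows that $\|h\|_\lambda^2\le36\delta^2\max(1,H)$. Together with $H^2\le4\kappa\|h\|_\lambda^2$, this proves (A.1).

Split $\tilde h=h_1+h_2$, where $h_1=\tilde h1\{|\tilde h|>1\}$. Then $Eh_2^2\le32\delta^2$, $E|h_1|\le32\delta^2$ and $|h_1|\le144\kappa\delta^2$. By interpolation, the $L^{p/(p-1)}$ norm of $h_1$ is at most $144\delta^2\kappa^{1/p}\le144e\delta^2$. Now apply Hölder's inequality to the first term, and the Cauchy–Schwarz inequality to the others, in

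$$\langle w,h\rangle_\lambda=E\tilde wh_1+E\tilde wh_2+\lambda J(w,h).\qquad∎$$

**Lemma A.2.** $E\sup_{g,g'\in\mathcal C}\xi(g-g')^2\le C(\delta^2d_\lambda+\delta^4p\kappa)/n$.

**Proof.** Let $w$ represent $\xi$ in $\langle\cdot,\cdot\rangle_\lambda$. Then

$$E\|w\|_\lambda^2=\sum_jE\xi(e_j)^2=d_\lambda/n.\tag{A.3}$$

Let $k_t$ represent the functional $h\mapsto\tilde h(t)$, so that $\|k_t\|_\lambda^2\le4\kappa$. Then $\tilde w(t)=\xi(k_t)$ is an average of independent centered variables whose variances and absolute values are at most $4\kappa$. Bernstein's inequality gives

$$(E|\tilde w(t)|^p)^{1/p}\le C\{(p\kappa/n)^{1/2}+p\kappa/n\}\le C(p\kappa/n)^{1/2}.$$

Integrating over $t$ and using Jensen's inequality gives $E|w|_p^2\le Cp\kappa/n$. Now use (A.2). ∎

The next lemma shows that the loss is stable under perturbations measured in $L^p$ over the response. This avoids taking a supremum over $\mathcal Y$. Put $\tau(t)=t^2$ for $t\le1$ and $\tau(t)=t+p$ for $t>1$.

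**Lemma A.3.** *There is a universal $C_0\ge1$ such that, for all $g,g'\in\mathcal C$ and all $x$,*

$$S(g'|x)\le C_0\{S(g|x)+\tau(|g'-g|_{p,x})\}.$$

**Proof.** Put $h=g'-g$ and $t=|h|_{p,x}$. The segment $g_\theta=g+\theta h$, $0\le\theta\le1$, lies in $\mathcal C$, so

$$\Big|\frac d{d\theta}\mathrm{KL}(g_\theta|x)\Big|=|\mu_{g_\theta}(\tilde h|x)|\le\mu_{g_\theta}(|\tilde h|^p|x)^{1/p}\le e^{B/p}t\le et.$$

By (2.2), $S(g'|x)\le\mathrm{KL}(g'|x)+B\le S(g|x)+et+p$. This settles the case $t>1$.

Let $t\le1$. The difference $\Delta=\ell_{g'}-\ell_g=\tilde h-\mathrm{KL}(g'|x)+\mathrm{KL}(g|x)$ has $L^p$ norm at most $4t$ under $f_{g_0}(\cdot|x)$. Write $S(g|x)=\mu_{g_0}(\Psi(\ell_g)|x)$, where $\Psi(z)=z(e^z-1)$. We claim that, whenever $z+\Delta\le p$,

$$\Psi(z+\Delta)\le C\{\Psi(z)+\Delta^2\}+pe^p1\{|\Delta|>30\}.\tag{A.4}$$

For $|\Delta|\le30$ and $|z|\le60$, this follows from $\Psi(z)\asymp z^2$ on $[-90,90]$. For $|\Delta|\le30$ and $|z|>60$, the ratio $\Psi(z+\Delta)/\Psi(z)$ is bounded. For $|\Delta|>30$, the last term suffices if $z+\Delta\ge0$. Otherwise $\Psi(z+\Delta)\le|z|+|\Delta|\le2\Psi(z)+1+|\Delta|$, which proves the claim.

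By Markov's inequality, the set $\{|\Delta|>30\}$ has conditional probability at most $(4t/30)^p\le t^2e^{-2p}$. Integrating (A.4) completes the proof. ∎

**Lemma A.4.** *Given $x_1,\dots,x_{2n}$, put $|h|_*=\max_i|h|_{p,x_i}$. For every $t>0$, $\mathcal C$ contains a $t$-net for $|\cdot|_*$ whose cardinality $N(t)$ satisfies*

$$\log N(t)\le Cp\kappa\delta^2/\chi(t).$$

**Proof.** We use Sudakov's inequality and its dual (Ledoux and Talagrand (1991), Section 3.3). Let $U$ be the unit ball of a Euclidean space, $Z$ a standard Gaussian vector in it, and $|\cdot|$ a seminorm. Put $Q=\{h:\langle w,h\rangle\le|w|\text{ for all }w\}$. The inequalities state that $\exp\{C(E|Z|)^2/\epsilon^2\}$ translates of $\epsilon U$ suffice to cover $Q$, and that the same number of $|\cdot|$-balls of radius $\epsilon$ suffice to cover $U$.

It is enough to bound the size of a finite set $\mathcal S\subset\mathcal C$ with mutual distances greater than $t$. Work in the span of $\mathcal S-g^*$, with the norm $\|\cdot\|_\lambda$. At every point, $\tilde Z$ is centered Gaussian with variance at most $4\kappa$. Hence

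$$E|Z|_p\le2\sqrt{p\kappa},\qquad E|Z|_*\le(2n)^{1/p}\,2\sqrt{p\kappa}\le C\sqrt{p\kappa}.$$

Let $Q$ correspond to $|\cdot|_p$. Comparing support functions in (A.2) shows that $\mathcal S-g^*\subset C\delta U+C\delta^2Q$.

Put $\epsilon=\delta\max(1,t)^{1/2}$ and cover $C\delta^2Q$ by translates of $\epsilon U$. The logarithm of their number is at most $Cp\kappa\delta^2/\max(1,t)$. This gives a cover of $\mathcal S$ by translates of $(C+1)\epsilon U$. Cover each of these by $|\cdot|_*$-balls of radius $t/2$, at a further logarithmic cost of $Cp\kappa\delta^2\max(1,t)/t^2$. Both costs are at most $Cp\kappa\delta^2/\chi(t)$, and each final ball contains at most one point of $\mathcal S$. ∎

**Lemma A.5.** *There is a universal $C_1\ge1$ such that*

$$E\sup_{g\in\mathcal C}\{S(g)-C_1S_n(g)\}_++E\sup_{g\in\mathcal C}\{S_n(g)-C_1S(g)\}_+\le C_b\frac{1+\kappa p^2\delta^2}{n}.$$

**Proof.** By continuity, the suprema may be taken over a countable dense subset of $\mathcal C$. Let $S_n'$ be formed from an independent sample $X_1',\dots,X_n'$. By Jensen's inequality and symmetry, each expectation is at most $E\sup_g\{S_n'(g)-C_1S_n(g)\}_+$.

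By (2.7), $S(g|x)\le M^*=b+2+288\kappa\delta^2$ on $\mathcal C$. Let $M$ range over the levels $2^j/n\le M^*$, $j\ge0$. There are at most $C_b\log n$ levels. Put $A=2C_0$ and $C_1=4A^2$. For $0\le z\le M^*$,

$$\sum_MM1\{z>M\}\le2z,\qquad z\le A^2\Big(\frac1n+\sum_MM1\{z>A^2M\}\Big).$$

Consequently,

$$S_n'(g)-C_1S_n(g)\le\frac{A^2}n\Big\{1+\sum_MMW_M(g)\Big\},\tag{A.5}$$

where

$$W_M(g)=\sum_i\big[1\{S(g|X_i')>A^2M\}-2\cdot1\{S(g|X_i)>M\}\big].$$

Fix the $2n$ points. Let $t_M=\sqrt M$ for $M\le1$, $t_M=1$ for $1<M\le2p$, and $t_M=M/2$ for $M>2p$. Then $\tau(t)\le M$ for $t\le t_M$. Take a $t_M$-net from Lemma A.4. If the net point $g'$ approximates $g$, two applications of Lemma A.3 show that, at all $2n$ points,

$$1\{S(g|x)>A^2M\}\le I_{g'}(x):=1\{S(g'|x)>AM\}\le1\{S(g|x)>M\}.$$

Thus $W_M(g)\le\sum_i\{I_{g'}(X_i')-2I_{g'}(X_i)\}$.

Swap each pair $(X_i,X_i')$ independently with probability $1/2$. This preserves the joint law of the samples, and the same net serves for all swaps. Each summand is either a nonpositive constant, or equals $1$ or $-2$ with equal probability. Since $(e^{1/3}+e^{-2/3})/2<1$, the exponential moment bound for a finite maximum gives

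$$E\sup_gW_M(g)_+\le3\log2+Cp\kappa\delta^2/\chi(t_M).$$

The ratio $M/\chi(t_M)$ equals $1$, $M$ and $2$ in the three ranges. Its sum over all levels is therefore at most $C_b\log n+4p\le C_bp$. Also $\sum_MM\le2M^*$. Substitution in (A.5) proves the lemma. ∎

The last lemma allows the leverage to exceed the sample size.

**Lemma A.6.** *If $\kappa\le n^3$, then*

$$E\sup_{\|g\|_\lambda\le n}\{L_n(g)-\lambda J(g)/4\}_+\le C(1+d_\lambda)\frac{\log n}n.$$

**Proof.** The operator representing $V$ in $\langle\cdot,\cdot\rangle_\lambda$ has trace $d_\lambda$. Let $\mathcal F$ be the span of its eigenvectors with eigenvalues above $1/2$, so that $\dim\mathcal F\le2d_\lambda$. The decomposition $\mathcal F\oplus\mathcal F^\perp$ is orthogonal for both $V$ and $J$, and $\|h\|_\lambda^2\le2\lambda J(h)$ on $\mathcal F^\perp$.

Take an $n^{-3}$-net $\mathcal N$ of the ball of radius $n$ in $\mathcal F$, with at most $(3n^4)^{2d_\lambda}$ points. Write $g=g_1+h$ with $g_1\in\mathcal F$ and $h\in\mathcal F^\perp$, and let $v\in\mathcal N$ approximate $g_1$. Then $\|g_1-v\|_\infty\le1/n$, so

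$$L_n(g)-\lambda J(g)/4\le L_n(v+h)-\lambda J(h)/4+2/n.$$

Condition on the covariates. Let $h_v$ minimize the strongly convex function $\mathrm{KL}_n(v+h)+\lambda J(h)/4$ over $\mathcal F^\perp$. This minimizer does not depend on the responses. With $w$ the representer of $\xi$, strong convexity gives

$$L_n(v+h)-\frac\lambda4J(h)\le L_n(v+h_v)+\xi(h-h_v)-\frac\lambda4J(h-h_v)\le L_n(v+h_v)+2\|w\|_\lambda^2.$$

Each $\exp\{nL_n(v+h_v)\}$ is a likelihood ratio with conditional mean one. Hence

$$E\max_{v\in\mathcal N}L_n(v+h_v)_+\le n^{-1}\log(1+|\mathcal N|).$$

The identity (A.3), which needs no restriction on $\kappa$, completes the proof. ∎
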